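# THE OPTIMAL SIDELOBE EXPONENT OF PULSE COMPRESSION SUBJECT TO PEAK POWER AND BANDWIDTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The joint choice of a complex pulse and a receiving filter, both of duration $T$, is considered. The peak-to-average power ratio is at most $P$, at most a fraction $\rho>0$ of the energy lies outside a band of width $B$, and the filter retains a fraction $\sigma>\rho$ of the matched signal-to-noise ratio. For fixed $P,\rho,\sigma$ and a central lobe of half-width $\delta$ with $1/B\ll\delta\ll T$, the least sidelobe level is shown to be

$$\exp\{-(1+o(1))\,\pi BT\cot(\pi\eta/2)\},\qquad \eta=(1-\rho)/P .$$

A matched filter attains this exponent, and pulses which attain it are asymptotically tangent FM. The exponent is also found for longer, centered filters, and for the matched filter when $\delta/T$ tends to a positive limit below $\eta$. In the latter case mismatching strictly improves it.

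## 1. INTRODUCTION

A transmitter of limited peak power must spread its energy over a long pulse, which the receiver then compresses. The compressed pulse has sidelobes, and these can hide a weak echo near a strong one. Fortmann and Athans [1] showed how to find, for a given signal, the filter of equal duration with the largest signal-to-noise ratio among those whose sidelobes are at most $\varepsilon$ times the central value. Their theory assumes that this constraint can be met and does not say how small $\varepsilon$ can be. This paper is concerned with that limit when the signal, too, may be chosen freely under peak power and bandwidth constraints.

The limit is exponential in the time-bandwidth product, and its constant is determined exactly. Consider, for example, constant-envelope pulses with 99% of their energy in a band of width $B$, and let $1/B\ll\delta\ll T$. The best suppression with a matched filter is then asymptotically about $0.43\,BT$ decibels. No filter of the same duration improves this constant at any fixed loss below 20 dB. At any loss above 20 dB, the sidelobes can be made arbitrarily small.

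Previous work on continuous-time pulses has been mainly constructive. Nonlinear FM signals are designed by stationary phase [2], and their sweep laws are adjusted or compared numerically [3,4]. The tangent sweep is a familiar one [3]. Huffman [5] found sequences whose only sidelobes are at the extreme lags, and Ackroyd [6] used stationary phase to choose their zeros so as to flatten the envelope. The construction below combines these ideas with reflection of zeros in continuous time [7]. Lower bounds of Welch type, including the recent ones for mismatched filters [8,9], concern sets of discrete sequences or delay-Doppler regions, and do not limit the range sidelobes of one pulse exponentially. No earlier determination of the exponent, or proof that a particular sweep attains it, is known to the author.

In the next section the problem is formulated. Section 3 develops an inequality for subharmonic functions, which is applied in Section 4 to bound the sidelobe level from below. Signals and filters are constructed in Section 5. Finally, the two bounds are compared in Section 6, and the optimal signals are identified.

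## 2. Receiver model and formulation of the sidelobe problem

The receiver is that of [1], except that signals are complex envelopes, need not be continuous, and are centered at the origin. Fix

$$P\ge1,\qquad 0<\rho<1,\qquad 0<\sigma\le1,\qquad m\ge1 .$$

The signal $s$ has support in $[-T/2,T/2]$ and satisfies

$$\|s\|=1,\qquad |s(t)|^2\le P/T,\qquad \frac1{2\pi}\int_{|\omega|>\pi B}|\hat s(\omega)|^2\,d\omega\le\rho , \tag{2-1}$$

where $\hat s(\omega)=\int s(t)e^{-i\omega t}dt$. Thus $P=1$ means a constant envelope. The filter $u$ has unit norm and support in $[-mT/2,mT/2]$; the case treated in [1] is $m=1$. Its output is

$$\psi(t)=\int s(\tau+t)\overline{u(\tau)}\,d\tau . \tag{2-2}$$

In white noise, $|\psi(0)|^2$ is the output signal-to-noise ratio relative to that of the matched filter $u=s$.

A pair $(s,u)$ as above is *admissible* if $|\psi(0)|^2\ge\sigma$. The quantity to be determined is

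$$\varepsilon^*=\inf_{(s,u)\ \text{admissible}}\varepsilon(s,u),\qquad \varepsilon(s,u)=\max_{|t|\ge\delta}\frac{|\psi(t)|}{|\psi(0)|}. \tag{2-3}$$

Note that $\sigma=1$ allows only the matched filter. The abbreviations

$$\eta=\frac{1-\rho}{P},\qquad \kappa=\frac{1-\sigma}{2P},\qquad r=\frac{m+1}{2},\qquad \Lambda=\pi BT \tag{2-4}$$

will be used throughout. All limits are taken with $P,\rho,\sigma,m$ fixed and

$$BT\to\infty,\qquad B\delta\to\infty,\qquad \delta/T\to d\in[0,1). \tag{2-5}$$

It is convenient to scale time so that $T=1$, and to use the unitary transform

$$\mathcal Ff(z)=\sqrt{\Lambda/2\pi}\int f(t)e^{-i\Lambda zt}\,dt,\qquad z=x+iy . \tag{2-6}$$

The band is then $|x|\le1$.

## 3. Subharmonic function theory

The following compactness theorem is standard [10, Theorem 4.1.9].

**Theorem 3.1:** Let $v_j$ be subharmonic on $\mathbb C$ and uniformly bounded above on compact sets. Either $v_j\to-\infty$ uniformly on compact sets, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence, $\limsup v_j(z_j)\le v(z)$ whenever $z_j\to z$.

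The Phragmén–Lindelöf principle will be used in the following form. A subharmonic function which is bounded above in a half-plane or quadrant, and has upper limit at most zero at each finite boundary point, is nonpositive.

Let $p$ be subharmonic on $\mathbb C$ and nonpositive on the real axis. A point $(t,x)\in\mathbb R^2$ is said to be *attached* to $p$ if there are real numbers $x(y)$, with $x(y)\to x(0)=x$ as $y\to0$, such that

$$p(x(y)+iy)\ge ty-y^2/2\qquad\text{for all real }y. \tag{3-1}$$

In particular $p(x)=0$. In the application, $t$ will be a time at which the frequency $x$ is present in the signal.

The next lemma says that two such points cannot be far apart in time unless they are far apart in frequency. Its proof uses a quadrant, as does the usual proof of Hardy's uncertainty theorem.

**Lemma 3.2:** Let $0\le d<1$ and $h>0$. Let $p,q$ be subharmonic on $\mathbb C$, with $p,q\le|y|/2$ and

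$$p(z)+q(\bar z)\le |y|-(1-d)\min(|y|,h). \tag{3-2}$$

If $(t_1,x_1)$ is attached to $p$ and $(t_2,x_2)$ is attached to $q$, then

$$|t_1-t_2|\le d+\frac{2(1-d)}{\pi}\arctan\frac{|x_1-x_2|}{2h}. \tag{3-3}$$

**Proof:** The hypotheses are symmetric in $p$ and $q$, so assume $t_1\ge t_2$. In the upper half-plane put

$$\alpha(z)=y/2-p(z),\qquad \beta(z)=y/2-q(\bar z). \tag{3-4}$$

These functions are nonnegative and superharmonic, and $\alpha+\beta\ge(1-d)\min(y,h)$. Define

$$\Omega(x+iy)=\frac1\pi\int_{-\infty}^{\infty}\frac{|x|}{x^2+(y-v)^2}\,\max\{-h,\min(v,h)\}\,dv ,$$

extended by continuity to $x=0$. This function is bounded, and harmonic for $x\ne0$. It vanishes on the real axis and equals $\min(y,h)$ on the positive imaginary axis. The Phragmén–Lindelöf principle, applied in each of the two upper quadrants, gives

$$\alpha(c+z)+\beta(c-\bar z)\ge(1-d)\,\Omega(z),\qquad c\in\mathbb R,\ y>0. \tag{3-5}$$

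Apply (3-1) to $p$ at height $y>0$ and to $q$ at height $-y$, obtaining abscissas $x'$ and $x''$. With $c=(x'+x'')/2$, inequality (3-5) yields

$$y(1-t_1+t_2)+y^2\ \ge\ \alpha(x'+iy)+\beta(x''+iy)\ \ge\ (1-d)\,\Omega\Big(\frac{x'-x''}{2}+iy\Big). \tag{3-6}$$

For $|y|<h$,

$$\partial_y\Omega=\frac1\pi\Big[\arctan\frac{h-y}{|x|}+\arctan\frac{h+y}{|x|}\Big].$$

This is continuous, including at $x=0$, and equals $1-\frac2\pi\arctan(|x|/h)$ when $y=0$. Dividing (3-6) by $y$ and letting $y\to0$ proves (3-3).

Q.E.D.

When $d=0$, the function $q$ can be eliminated. This is the reason why mismatching will not help in that case.

**Lemma 3.3:** Let $p,q$ be subharmonic on $\mathbb C$, with $p\le|y|/2$ everywhere and $q\le0$ on the real axis. Suppose that $p(z)+q(\bar z)\le0$ for $|y|<h$, with equality at some real point. Then $p$ is harmonic and odd in $y$ in that strip, and

$$p(z)+p(\bar z)\le\max(0,|y|-h),\qquad z\in\mathbb C. \tag{3-7}$$

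Moreover, every point attached to $p$ satisfies $t=\partial_yp(x)$.

**Proof:** By the maximum principle, $p(z)+q(\bar z)=0$ throughout the strip. Thus both $p$ and $-p$ are subharmonic there, and $p$ is harmonic. On the real axis $p$ and $q$ are nonpositive with sum zero, so $p=0$. By reflection, $p$ is odd in $y$ in the strip.

For $0<h'<h$, the function $p(z)+p(\bar z)-(y-h')$ is subharmonic and bounded above in $y>h'$, and it vanishes on $y=h'$. It is therefore nonpositive. Letting $h'\to h$ and using the symmetry in $y$ gives (3-7).

The last assertion follows on dividing (3-1) by $y$ and letting $y\to0$ from both sides.

Q.E.D.

## 4. Application to the sidelobe problem

In this section $\sigma>\rho$, and $(s,u)$ runs through a sequence of admissible pairs for which

$$\liminf\ \Lambda^{-1}\ln\frac1{\varepsilon(s,u)}\ \ge\ \lambda>0 . \tag{4-1}$$

Subsequences will be taken without comment. The condition $B\delta\to\infty$ is not needed here.

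Let $\varphi(\tau)=(\Lambda/\pi)^{1/4}e^{-\Lambda\tau^2/2}$, and define the Gabor transform

$$Wf(t,x)=\sqrt{\Lambda/2\pi}\int f(\tau)\varphi(\tau-t)e^{-i\Lambda x\tau}\,d\tau .$$

It is an isometry from $L^2(\mathbb R)$ into $L^2(\mathbb R^2)$. The marginals of $|Wf|^2$ are $|f|^2*\varphi^2$ and $|\mathcal Ff|^2*\varphi^2$, and

$$|Wf(t,x)|=\sqrt{\Lambda/2\pi}\,\Big|\int\mathcal Ff(v)\,\varphi(v-x)\,e^{i\Lambda tv}\,dv\Big| . \tag{4-2}$$

The spectrograms $\mu_\Lambda=|Ws|^2dt\,dx$ and $\nu_\Lambda=|Wu|^2dt\,dx$ are probability measures. Let $\mu$ and $\nu$ be their limits when tested against continuous functions of compact support. Put

$$\Sigma=\{(t,x):|x|\le1\},\qquad Z_1=\Sigma\cap\operatorname{supp}\mu,\qquad Z_2=Z_1\cap\operatorname{supp}\nu .$$

The *duration* of a compact set in the plane will mean the difference between its largest and smallest values of $t$.

**Lemma 4.1:** The time marginal of $\mu$ has density at most $P$, and $\mu(Z_1)\ge1-\rho$. The sets $Z_1$ and $Z_2$ are nonempty and compact, with durations at least $\eta$ and $\eta-2\kappa$, respectively.

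**Proof:** Since $\varphi^2$ is an approximate identity, the formulas for the marginals and (2-1) give the first two assertions. They also show that $\operatorname{supp}\mu$ lies in $|t|\le1/2$.

Let $O$ be a bounded open set whose closure misses $\operatorname{supp}\nu$. Then $\nu_\Lambda(O)\to0$, while the Schwarz inequality gives

$$\sqrt\sigma\le|\langle Ws,Wu\rangle|\le\sqrt{\nu_\Lambda(O)}+\sqrt{1-\mu_\Lambda(O)} .$$

Hence $\mu(O)\le1-\sigma$. Exhausting the complement of $\operatorname{supp}\nu$ by such sets yields

$$\mu(Z_2)\ge\sigma-\rho=P(\eta-2\kappa)>0 .$$

The bounds on the durations now follow from the bound on the density.

Q.E.D.

Next let $S=\mathcal Fs$ and $U=\mathcal Fu$, and consider the subharmonic functions

$$p_\Lambda=\Lambda^{-1}\ln|S|,\qquad q_\Lambda=\Lambda^{-1}\ln|U| .$$

**Lemma 4.2:** Along a subsequence, $p_\Lambda$ and $q_\Lambda$ converge in $L^1_{\rm loc}$ to subharmonic functions $p$ and $q$ satisfying

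$$p\le|y|/2,\qquad q\le m|y|/2,\qquad p(z)+q(\bar z)\le\max(d|y|,\ r|y|-\lambda). \tag{4-3}$$

Every point of $\operatorname{supp}\mu$ is attached to $p$, and every point of $\operatorname{supp}\nu$ is attached to $q$.

**Proof:** The supports of $s$ and $u$ give $p_\Lambda\le|y|/2+o(1)$ and $q_\Lambda\le m|y|/2+o(1)$, uniformly in $z$. Since $|\psi|\le1$ and $\psi$ has support in $[-r,r]$,

$$|S(z)U(\bar z)|=\frac\Lambda{2\pi}\Big|\int\psi(t)e^{-i\Lambda zt}dt\Big|\le\frac{\Lambda}{\pi}\big(\delta e^{\Lambda\delta|y|}+r\,\varepsilon(s,u)\,e^{\Lambda r|y|}\big). \tag{4-4}$$

Let $(t,x)\in\operatorname{supp}\mu$. Every disc about this point has $\mu_\Lambda$-measure bounded away from zero. There are therefore points $(t_\Lambda,x_\Lambda)\to(t,x)$ at which $|Ws|\ge e^{-o(\Lambda)}$.

Fix a real $y$ and shift the contour in (4-2) to height $y$, as is customary in analytic microlocal analysis. This gives

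$$e^{-o(\Lambda)}\le\int\exp\Big\{\Lambda\Big[p_\Lambda(v+iy)-\tfrac12(v-x_\Lambda)^2+\tfrac12y^2-t_\Lambda y\Big]\Big\}\,dv .$$

Outside a sufficiently large fixed interval the integral is exponentially small. Hence the bracket is at least $-o(1)$ at some bounded sequence of points $v_\Lambda$.

Since $\mu\neq0$, this excludes the first alternative of Theorem 3.1, and a limit $p$ exists. The last statement of that theorem then provides a real $x(y)$ with

$$p(x(y)+iy)\ge ty-\tfrac12y^2+\tfrac12(x(y)-x)^2 .$$

Because $p\le|y|/2$, it follows that $x(0)=x$ and that $x(y)\to x$ as $y\to0$. Thus $(t,x)$ is attached to $p$. The same argument applies to $\nu$, which is nonzero by Lemma 4.1.

The bounds (4-3) hold almost everywhere by (4-1) and (4-4), and hence everywhere by subharmonicity.

Q.E.D.

**Theorem 4.3:** Assume $\sigma>\rho$ and (4-1).

(a) If $d=0$, then $\lambda\le r\cot(\pi\eta/2)$.

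(b) If $m=1$ and $d+\kappa<\eta$, then

$$\lambda\le(1-d)\cot\Big(\frac\pi2\cdot\frac{\eta-d-\kappa}{1-d}\Big). \tag{4-5}$$

**Proof:** For (a), put $h=\lambda/r$. By (4-3), $p(z)+q(\bar z)\le0$ for $|y|<h$. A point $(t,x)\in Z_2$ is attached to both functions, so $p(x)=q(x)=0$. Lemma 3.3 therefore gives (3-7), and Lemma 3.2 applies with $q$ replaced by $p$ and $d=0$. Applied to an earliest and a latest point of $Z_1$, it yields

$$\eta\le\frac2\pi\arctan\frac{|x_1-x_2|}{2h}\le\frac2\pi\arctan\frac1h . \tag{4-6}$$

This is (a).

For (b), put $h=\lambda/(1-d)$, so that (4-3) gives (3-2). Let the extreme times of $Z_1$ be $t_1\le t_2$, and those of $Z_2$ be $t_3\le t_4$. By Lemma 4.1,

$$(t_2-t_3)+(t_4-t_1)\ge2\eta-2\kappa .$$

Each of the two differences compares a point attached to $p$ with one attached to $q$. By Lemma 3.2, each is at most $d+\frac{2(1-d)}\pi\arctan(1/h)$. Rearranging gives (4-5).

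Q.E.D.

## 5. Construction of signals and filters

An entire function $F$ will be said to have *length* $\ell$ if $|F(z)|\le Ce^{\Lambda\ell|y|/2}$ for some $C$. Lengths add under multiplication. By the Paley–Wiener theorem, if such an $F$ is square-integrable on the real axis, then $\mathcal F^{-1}F$ has support in $[-\ell/2,\ell/2]$.

The basic element is a continuous-time counterpart of a Huffman sequence. Given $\ell,h>0$, a real $c$, and $|\zeta|=1$, let $x_j$ be the real solutions of $\zeta e^{i\Lambda\ell x}=1$. Define the *section* of length $\ell$, height $h$ and center $c$ by

$$H(z)=e^{-i\Lambda\ell z/2}\big[1-\zeta e^{i\Lambda\ell(z+ih)}\big]\prod_{x_j<c}\frac{1-z/(x_j+ih)}{1-z/(x_j-ih)} . \tag{5-1}$$

The product converges because $\sum(x_j^2+h^2)^{-1}<\infty$. It reflects into the upper half-plane those zeros of the bracket which lie to the left of $c$.

**Lemma 5.1:** The function $H$ is entire and has length $\ell$. On the real axis,

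$$|H(x)|=\big|1-\zeta e^{-\Lambda\ell h}e^{i\Lambda\ell x}\big|,\qquad H=a_\Lambda e^{-i\Lambda\phi},\qquad \phi'(x)=\frac\ell\pi\arctan\frac{x-c}{h}. \tag{5-2}$$

Here $|a_\Lambda|\to1$ uniformly, and each derivative of $a_\Lambda$ is bounded uniformly in $x$ and $\Lambda$.

**Proof:** The poles $x_j-ih$ are zeros of the bracket, so $H$ is entire. For $y\ge0$ the factors of the product have modulus at most one, and $|H|\le2e^{\Lambda\ell y/2}$.

For $y<0$ they have modulus at least one, so $|H|$ can only increase if the product is extended over all $j$. By the product formula for the sine, the modulus then becomes

$$e^{\Lambda\ell y/2}\,\big|\zeta e^{i\Lambda\ell z}-e^{-\Lambda\ell h}\big|\le2e^{\Lambda\ell|y|/2}.$$

On the real axis the product is unimodular, and the derivative of its argument is $\sum_{x_j<c}f(x-x_j)$, where $f(x)=2h/(x^2+h^2)$. The points $x_j$ have spacing $2\pi/(\Lambda\ell)$. The sum therefore differs from

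$$\frac{\Lambda\ell}{2\pi}\int_{-\infty}^cf(x-v)\,dv=\frac{\Lambda\ell}2-\Lambda\phi'(x)$$

by at most $\|f\|_\infty+\|f'\|_1$. The same estimate, applied to the derivatives of $f$, bounds each derivative of the difference. Finally, the bracket in (5-1) tends uniformly to one on the real axis, and each of its derivatives tends uniformly to zero.

Q.E.D.

**Lemma 5.2:** Let $H=a_\Lambda e^{-i\Lambda\phi}$ be a product of one or more sections with fixed parameters. Let $G$ be a fixed Schwartz function, and put $f=\mathcal F^{-1}(GH)$. Then

$$\limsup\|f\|_\infty^2\le\sup_x\frac{|G(x)|^2}{\phi''(x)}, \tag{5-3}$$

and for every $t_0>0$,

$$\limsup\int_{|t|\ge t_0}|f|^2\,dt\le\int_{|\phi'|\ge t_0}|G|^2\,dx . \tag{5-4}$$

**Proof:** Write

$$f(t)=\sqrt{\Lambda/2\pi}\int Ga_\Lambda\,e^{i\Lambda(tx-\phi(x))}\,dx ,$$

and note that $\phi''\ge c_0/(1+x^2)$ for some $c_0>0$. Split $G$ as $\chi G+(1-\chi)G$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$, and $|\chi'|\le2$.

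Put $A=(1-\chi)Ga_\Lambda$. By van der Corput's lemma [11, Chapter VIII], the contribution of $A$ from $[j,j+1]$ is at most a constant times

$$(1+|j|)\sup_{[j,j+1]}(|A|+|A'|).$$

The sum over $j$ tends to zero as $R\to\infty$, uniformly in $t$ and $\Lambda$.

Now consider $\chi G$. If $t=\phi'(x_t)$ with $|x_t|\le R+2$, stationary phase shows that its contribution has modulus

$$\chi(x_t)\,|G(x_t)|\,\phi''(x_t)^{-1/2}+o(1),$$

uniformly in $t$. For other $t$, integration by parts makes the contribution uniformly $o(1)$. This proves (5-3).

For (5-4), take instead a cutoff $\chi$ with compact support in $\{|\phi'|<t_0\}$. On $|t|\ge t_0$, integration by parts bounds the contribution of $\chi G$ by $C\Lambda^{-1/2}/(1+|t|)$. The remainder has norm $\|(1-\chi)G\|+o(1)$. Letting $\chi$ increase to the indicator of $\{|\phi'|<t_0\}$ completes the proof.

Q.E.D.

The next lemma brings a signal up to unit energy without violating the peak constraint, even when $P=1$.

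**Lemma 5.3:** Fix $\Lambda$ and $\delta>0$. Let $s_0$ have support in $I=[-1/2,1/2]$, with $|s_0|^2\le P$ and $\|s_0\|<1$, and let $u_0\in L^2$ have compact support. There are functions $w_j$, supported in $I$ and tending weakly to zero, such that

$$|s_0+w_j|^2\le P,\qquad \|s_0+w_j\|=1,\qquad \|w_j\|^2=1-\|s_0\|^2 .$$

The in-band energy of $s_0+w_j$ tends to that of $s_0$. The output (2-2) of the pair $(s_0+w_j,u_0+w_j)$ tends to that of $(s_0,u_0)$, uniformly on $|t|\ge\delta$.

**Proof:** On $I$ put $w_j=a\chi_j$, where $\chi_j$ is constant and equal to $\pm1$ on each of $j$ equal cells, and

$$a=i\,e^{i\arg s_0}\Big[\frac{1-\|s_0\|^2}{P-\|s_0\|^2}\,(P-|s_0|^2)\Big]^{1/2}.$$

Since $|s_0+w_j|^2=|s_0|^2+|a|^2$, the three displayed properties hold.

Choose the signs independently at random. For each nonzero lag, the products of signs separated by that lag are themselves independent random signs. Hoeffding's inequality and a union bound give a choice for which all sums of consecutive signs, and of consecutive products at any nonzero lag, are $O(\sqrt{j\ln j})$. Consequently

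$$\int_J\chi_j(\tau)\,d\tau\to0,\qquad \int_J\chi_j(\tau+t)\chi_j(\tau)\,d\tau\to0,$$

uniformly over intervals $J$ and $|t|\ge\delta$.

Approximating $a$ in $L^2$ by step functions shows that $w_j\to0$ weakly, and that its autocorrelation tends to zero uniformly on $|t|\ge\delta$. The cross terms vanish uniformly because the relevant translates of $s_0$ and $u_0$ form compact sets. The in-band energy converges because band-limiting is a compact operator on $L^2(I)$.

Q.E.D.

**Theorem 5.4:** Let $0\le b\le d$ and $d+b<\eta$. Suppose either that $2bP<1-\sigma$, or that $b=0$ and $m=1$. Then, under (2-5),

$$\liminf\ \Lambda^{-1}\ln\frac1{\varepsilon^*}\ \ge\ (r-d)\cot\Big(\frac\pi2\cdot\frac{\eta-d-b}{1-d-b}\Big). \tag{5-5}$$

**Proof:** By continuity it suffices to consider $b=0$ and $0<b<d$. Fix $h>0$ smaller than the cotangent in (5-5). For $\theta<1$ put

$$\ell_1=\theta(d+b),\qquad \ell_2=\theta(d-b),\qquad \ell=\theta(1-d-b).$$

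The choice of $h$ ensures that, for $\theta$ close enough to one,

$$\ell_1+\frac{2\ell}\pi\arctan\frac1h>\eta . \tag{5-6}$$

Choose integers $n'\ge n\ge1$ so that $\ell'=\ell n'/n$ is at most $\theta(r-d)$ and as close to it as desired. If $b=0$ and $m=1$, take $n'=n=1$. It suffices to construct admissible pairs with $\varepsilon(s,u)=O(e^{-\Lambda h\ell'})$.

*The sections.* Let $H$ be the product of $n$ sections of length $\ell/n$, height $h$ and center $0$, whose parameters $\zeta$ are distinct $n'$-th roots of unity. On the real axis put

$$E(x)=\prod_\zeta\big|1-\zeta e^{-\Lambda\ell h/n}e^{i\Lambda\ell x/n}\big|^2 ,$$

the product being over the remaining $n'-n$ roots. This is a trigonometric polynomial of length $2(\ell'-\ell)$, which tends uniformly to one on the real axis. By (5-2),

$$|H(x)|^2E(x)=\big|1-e^{-\Lambda h\ell'}e^{i\Lambda\ell'x}\big|^2 . \tag{5-7}$$

If $d=0$, let $K=1$. Otherwise let $K$ be the product of two sections of length $\ell_1/2$, height $h_0$ and centers $\pm c$, where $0<c<1$. Denote the phases of $H$ and $K$ by $\phi_H$ and $\phi_K$, and put $\phi=\phi_H+\phi_K$.

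As $h_0\to0$, the function $\phi_K'$ tends to zero for $|x|<c$ and to $\pm\ell_1/2$ for $\pm x>c$. Hence, by (5-6), for small $h_0$,

$$P\int_{-1}^1\phi''\,dx>1-\rho . \tag{5-8}$$

If $b>0$, put $Y=\{|\phi_K'|\ge\ell_2/2\}$. This set has the form $\{|x|\ge x_0\}$, and $x_0\to c$ as $h_0\to0$. Therefore

$$P\int_{Y\cap[-1,1]}\phi''\,dx\ \longrightarrow\ 2\theta bP+2P\,[\phi_H'(1)-\phi_H'(c)] .$$

Fix $c$ close to one, and then $h_0$ small, so that the left side is less than $1-\sigma$ and (5-8) holds.

*The amplitude.* There is a Schwartz function $G$ with

$$\sup\frac{|G|^2}{\phi''}<P,\qquad \int_{-1}^1|G|^2>1-\rho,\qquad \|G\|<1, \tag{5-9}$$

and with $\int_Y|G|^2<1-\sigma$ if $b>0$. Indeed, the preceding inequalities provide one in $C_c^\infty(-1,1)$. All these conditions are open in the Schwartz topology, since $1/\phi''=O(1+x^2)$. Thus $G$ may be taken to have a compactly supported Fourier transform. It is then entire, of length $O(1/\Lambda)$.

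*The pair.* Let $g=\mathcal F^{-1}(GK)$. Put $\tilde g=g$ if $b=0$; otherwise let $\tilde g$ be the restriction of $g$ to $|t|\le\ell_2/2$. Define

$$s_0=\mathcal F^{-1}(H\,\mathcal Fg),\qquad u_0=\mathcal F^{-1}(EH\,\mathcal F\tilde g). \tag{5-10}$$

Up to $O(1/\Lambda)$, the transforms of $s_0$ and $u_0$ have lengths

$$\ell_1+\ell=\theta,\qquad \ell_2+\ell+2(\ell'-\ell)\le\theta m .$$

The support conditions therefore hold for large $\Lambda$. By (5-3) and (5-9), for large $\Lambda$ one also has $|s_0|^2\le P$ and $\|s_0\|<1$, and the in-band energy of $s_0$ exceeds $1-\rho$.

The cross-correlation $R$ of $g$ and $\tilde g$ satisfies $|R|\le1$ for large $\Lambda$. It has support in $|t|\le\theta d+O(1/\Lambda)$, which by (2-5) is eventually contained in $(-\delta,\delta)$. By (5-7), the output of $(s_0,u_0)$ is

$$(1+e^{-2\Lambda h\ell'})R(t)-e^{-\Lambda h\ell'}\,[R(t+\ell')+R(t-\ell')] . \tag{5-11}$$

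Its modulus is thus at most $2e^{-\Lambda h\ell'}$ for $|t|\ge\delta$.

*The loss.* Put $D=\|g-\tilde g\|^2$. Since $|H|$ and $E$ tend uniformly to one,

$$\|s_0\|^2=\|g\|^2+o(1),\qquad \langle s_0,u_0\rangle=\|\tilde g\|^2+o(1),\qquad \|u_0\|^2=\|\tilde g\|^2+o(1).$$

For each $\Lambda$, apply Lemma 5.3 with $j$ sufficiently large. Let $s=s_0+w_j$, and let $u$ be $u_0+w_j$ normalized. Both $\langle s,u_0+w_j\rangle$ and $\|u_0+w_j\|^2$ equal $1-D+o(1)$, so that

$$|\psi(0)|^2=1-D+o(1).$$

If $b>0$, then $\limsup D<1-\sigma$ by (5-4), applied to $K$. If $b=0$, then $D=0$; if moreover $m=1$, then $u=s$ exactly. In each case the pair is admissible for large $\Lambda$, and $\varepsilon(s,u)=O(e^{-\Lambda h\ell'})$.

Q.E.D.

When $d=0$, the function $|G|^2$ may be allowed to follow $P\phi''$ beyond the band. The correction $w_j$ then carries an arbitrarily small fraction of the energy.

## 6. Optimal sidelobe level and optimal signals

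The results of Sections 4 and 5 may now be combined.

**Theorem 6.1:** Fix $P\ge1$, $0<\rho<1$, $0<\sigma\le1$ and $m\ge1$, and put $\eta=(1-\rho)/P$. Let $B\delta\to\infty$ and $\delta/T\to0$.

(a) If $\sigma>\rho$, and either $\sigma<1$ or $m=1$, then

$$\ln\frac1{\varepsilon^*}=(1+o(1))\,\frac{m+1}{2}\,\pi BT\,\cot\frac{\pi\eta}{2}. \tag{6-1}$$

(b) If $\sigma<\rho$, then $\varepsilon^*=0$ for all sufficiently large $BT$.

**Proof:** Part (a) follows from Theorem 4.3(a) and from Theorem 5.4 with $b=d=0$.

For (b), choose $\gamma$ with $1-\rho<\gamma<1-\sigma$. Apply Lemma 5.3 to $s_0=\sqrt\gamma$ on $I$ and $u_0=0$. For large $\Lambda$, the in-band energy of $s_0$ exceeds $1-\rho$. As $j\to\infty$, the filter $w_j/\|w_j\|$ gives $|\psi(0)|^2\to1-\gamma>\sigma$, while its sidelobes tend to zero.

Q.E.D.

The right side of (6-1) does not involve $\sigma$. Thus, when $\delta/T\to0$, the optimal filters of [1] cannot improve on the best matched exponent unless the loss is so great that the in-band energy could be discarded altogether. For $P=m=1$ and $\rho=0.01$, formula (6-1) gives the figure of $0.43\,BT$ decibels quoted in Section 1.

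The situation changes when the central lobe occupies a fixed fraction of the pulse.

**Theorem 6.2:** Let $m=1$ and $\kappa=(1-\sigma)/(2P)$. Assume (2-5), with $\kappa\le d<\eta-\kappa$. Then every limit point $\lambda$ of $(\pi BT)^{-1}\ln(1/\varepsilon^*)$ satisfies

$$\cot\Big(\frac\pi2\cdot\frac{\eta-d-\kappa}{1-d-\kappa}\Big)\ \le\ \frac{\lambda}{1-d}\ \le\ \cot\Big(\frac\pi2\cdot\frac{\eta-d-\kappa}{1-d}\Big). \tag{6-2}$$

In particular, for the matched filter and $0\le d<\eta$,

$$\ln\frac1{\varepsilon^*}=(1+o(1))\,\pi B(T-\delta)\,\cot\Big(\frac\pi2\cdot\frac{\eta T-\delta}{T-\delta}\Big). \tag{6-3}$$

If $0<d<\eta$, every $\sigma<1$ permits a strictly larger exponent than (6-3).

**Proof:** The hypothesis gives $\eta>2\kappa$, that is, $\sigma>\rho$. The upper bound is therefore Theorem 4.3(b). The lower bound follows from Theorem 5.4 by letting $b$ increase to $\kappa$, or by taking $b=0$ if $\kappa=0$. The bounds coincide when $\kappa=0$, which proves (6-3).

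The last assertion follows from Theorem 5.4 with a small $b>0$, since $(\eta-d-b)/(1-d-b)$ is strictly decreasing in $b$.

Q.E.D.

It remains to identify the signals which attain (6-1).

**Theorem 6.3:** Under the hypotheses of Theorem 6.1(a), let a sequence of admissible pairs attain the exponent (6-1). Then each limit $\mu$ of the spectrograms of the signals is supported on one of the two curves

$$t=\pm\frac1\pi\arctan\Big(x\tan\frac{\pi\eta}2\Big). \tag{6-4}$$

The time marginal of its restriction to $|x|\le1$ has density exactly $P$ on $|t|\le\eta/2$.

**Proof:** Use the notation of the proof of Theorem 4.3(a), where now $h=\cot(\pi\eta/2)$. By Lemma 3.3, $\mu$ is supported on the graph of $\tau(x)=\partial_yp(x)$.

Equality must hold throughout (4-6), so the two points used there lie at opposite edges of the band. After replacing $x$ by $-x$ if necessary,

$$\tau(1)-\tau(-1)=\eta .$$

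Define $\alpha$ and $\beta$ by (3-4), with $p$ in place of $q$. By (3-5), the function

$$Q(z)=\alpha(z)+\beta(-\bar z)-\Omega(z)$$

is nonnegative and superharmonic in the first quadrant. It extends harmonically across the real axis near $z=1$, where it vanishes, and

$$\partial_yQ(1)=1-\tau(1)+\tau(-1)-(1-\eta)=0 .$$

Hopf's boundary lemma and the minimum principle give $Q=0$ throughout the quadrant. It follows that $\alpha$ is harmonic in the first quadrant and $\beta$ in the second.

By lower semicontinuity, $\alpha(iy)+\beta(iy)\le\min(y,h)$. In $y>h$, the nonnegative superharmonic function $\alpha+\beta-h$ thus has an interior zero, and so vanishes identically. In $0<y<h$, the oddness of $p$ gives $\alpha+\beta=y$.

Hence the nonnegative measures $-\Delta\alpha$ and $-\Delta\beta$ add up to arc length on the line $y=h$. The first vanishes for $x>0$ and the second for $x<0$. Therefore $-\Delta\alpha$ is arc length on the left half of that line.

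Since $\alpha$ is bounded and vanishes on the real axis, it is the Green potential of this measure. Consequently

$$\frac12-\tau(x)=\partial_y\alpha(x)=\frac1\pi\int_{-\infty}^0\frac{h\,dv}{(x-v)^2+h^2}=\frac12-\frac1\pi\arctan\frac xh ,$$

which proves (6-4).

The in-band part of this curve lies over $|t|\le\eta/2$. By Lemma 4.1 it has mass at least $P\eta$ and time density at most $P$, so the density equals $P$.

Q.E.D.

In the original units, the in-band part of an optimal pulse is therefore asymptotically sent at full power, with instantaneous frequency

$$\pm\frac B2\cdot\frac{\tan(\pi t/T)}{\tan(\pi\eta/2)},\qquad |t|\le\frac{\eta T}{2}. \tag{6-5}$$

Lemma 3.3 also shows that, when $d=0$ and $\sigma>\rho$, any positive exponent forces $\mu$ onto the graph of a bounded real-analytic function of $x\in\mathbb R$. Such a graph contains no slanted segment. In this regime a linear FM pulse with any fixed taper thus has $\ln(1/\varepsilon)=o(BT)$, whatever admissible filter is used.

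## 7. Conclusion

The least sidelobe level of a pulse with given peak power and occupied bandwidth has been investigated for large time-bandwidth products. When $1/B\ll\delta\ll T$ and $\sigma>\rho$, its exponent has been found exactly for centered filters of any fixed relative length $m\ge1$. Mismatching at equal length does not change this exponent, and the tangent sweep is necessary to attain it. When $\delta/T$ tends to a positive limit below $\eta$, the matched exponent has also been found, and mismatching strictly improves it.

The results are asymptotic, and no rate has been obtained for the $o(1)$ terms. The two bounds in (6-2) do not coincide when $\sigma<1$, and the borderline case $\sigma=\rho$ has not been treated.
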